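# Exact Non-Negative Sparse Regression over Paths and Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for non-negative sparse regression over an arbitrary dictionary reach $\ell_1$ error $\delta$ using $k\cdot\mathrm{poly}(1/\delta)$ columns. We show that the error can be removed entirely when the dictionary is the vertex set of a 0/1 polytope $\{x\ge 0: Nx=c\}$ with $N$ totally unimodular. Given a non-negative combination of $k$ vertices, we write it exactly, in polynomial time, as a non-negative combination of $O(k^7)$ vertices. For integer inputs of total weight $W$, we need only $O(k^2\log 2W)$ vertices.

This applies to minimum flow decomposition in acyclic graphs with $m$ edges, where it gives approximation ratios $O(m^{6/7})$ and $O(\sqrt{m\log 2W})$. It also applies to minimum Birkhoff–von Neumann decomposition. We prove that both problems are NP-hard to approximate within any constant, and hard within $2^{\log^{1-\epsilon}m}$ unless NP has quasi-polynomial time algorithms.

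We also obtain $\ell_1$ regression with sparsity logarithmic in $1/\delta$, provided the noise changes each coordinate by at most a factor of two. For arbitrary dictionaries and constant $\delta$, we show that polynomial time algorithms need $\Omega(k/\delta^2)$ columns unless P = NP.

**Keywords and phrases** Sparse regression, flow decomposition, Birkhoff–von Neumann decomposition, hardness of approximation

## 1 Introduction

Many signals are superpositions of a few non-negative parts. Read counts in RNA sequencing add up the contributions of a few transcripts. Link loads in a network add up a few routes, and the schedule of a circuit switch adds up a few matchings. In each case we observe only the sum, and we want a short list of parts that explains it.

▶ **Problem 1** (Non-negative sparse regression). *Given a dictionary of non-negative vectors (atoms), a target $b\ge0$ and an integer $k$, find a non-negative combination of few atoms whose $\ell_1$ distance to $b$ competes with that of the best such combination of $k$ atoms.*

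Bhaskara and Lattanzi [3] gave an algorithm that needs no assumption such as restricted isometry. If $k$ atoms achieve error $\epsilon\|b\|_1$, it achieves error $O(\sqrt{\epsilon+\delta})\|b\|_1$ with $O(k\log(1/\delta)/\delta^2)$ atoms. When $b$ is exactly a combination of $k$ atoms, an earlier algorithm [4] achieves error $\delta\|b\|_1$ with $O(k/\delta^3)$ atoms.

Both bounds deteriorate as the required error goes to zero. The authors of [3] point out this limitation and ask whether their trade-off between sparsity and error is optimal. They also apply their method to an infinite dictionary accessed through an oracle.

We determine the trade-off for arbitrary dictionaries, for noiseless targets and constant $\delta$. Our main interest is in the other extreme, where the dictionary is exponentially large and combinatorial, and no error is allowed.

### Exact decomposition

Let $N$ be an integer matrix and $c\neq0$ an integer vector. Suppose that
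$$P=\{x\in\mathbb R^m : x\ge0,\ Nx=c\}$$
is non-empty and bounded, and that all its vertices are 0/1 vectors. We call the vertex set of $P$ a *standard dictionary*. It is *unimodular* if $N$ is totally unimodular. Algorithms receive $(N,c)$ as input.

▶ **Problem 2** (Exact decomposition). *Given a standard dictionary and a vector $b$ in its conic hull, write $b$ as a non-negative combination of as few atoms as possible.*

Two unimodular cases have been studied extensively.

- In *minimum flow decomposition* [13, 22], the atoms are the $s$–$t$ paths of a directed acyclic graph (DAG) with $m$ edges, and $b$ is a flow.
- In *minimum Birkhoff–von Neumann decomposition* [5, 7], the atoms are the permutation matrices, and $b$ is a doubly stochastic matrix with $m$ entries.

Carathéodory's theorem always gives a decomposition with at most $m$ atoms. The question is whether we can find a much shorter one when it exists.

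**Further related work.** Minimum flow decomposition is NP-hard [22] and is fixed-parameter tractable in $k$ [15]. Hartman et al. [13] showed that it is hard to approximate within some constant greater than 1. They also decompose all but a $\delta$ fraction of the flow with $O(k/\delta^2)$ paths.

For exact decomposition, the ratio of Mumey et al. [19] is exponential in the logarithm of the largest flow value, with the length of the longest path as the base. Cáceres et al. [6] showed that the usual greedy heuristic can lose a factor $\Omega(m/\log m)$. They obtained logarithmic ratios for a restricted class of graphs, and for the variant that allows negative coefficients.

Minimum Birkhoff–von Neumann decomposition is NP-hard [7]. Kulkarni, Lee and Singh [16] give a logarithmic approximation for a variant that admits partial matchings. For standard dictionaries, Garber and Meshi [12] give a linearly convergent Frank–Wolfe method. Its rate depends on the number of non-zero coordinates of the optimum and on the diameter of $P$, and these need not be bounded in terms of $k$.

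**Notations.** Let $K$ be the conic hull of $P$. For $x\in K$, the *weight* $w(x)\geq 0$ is the number with $Nx=w(x)c$. It is the sum of the coefficients in any decomposition of $x$. Inequalities between vectors, ceilings, and $(\cdot)_+=\max\{\cdot,0\}$ are entry-wise. For a scalar $\sigma$, the vector $x-\sigma$ is obtained by subtracting $\sigma$ from every entry. All inputs are rational.

### 1.1 Our results

Our main algorithm has no error, and its sparsity does not depend on the dimension.

▶ **Theorem 3.** *Let $b\ne0$ be a non-negative combination of $k$ atoms of a unimodular dictionary. In deterministic polynomial time we can write $b$ exactly as a non-negative combination of*

*(a) at most $(2k+1)^2\log_{2k+1}W+2k+1$ atoms with integer coefficients, if $b$ is an integer vector of weight $W$;*

*(b) $O(k^7)$ atoms, with no restriction on the entries of $b$.*

We can try every $k\le m$, check the outputs, and compare them with a Carathéodory decomposition. The approximation ratio for Problem 2 over unimodular dictionaries is therefore $\min\{O(k^6),m/k\}=O(m^{6/7})$. For integer inputs it is $\min\{O(k\log 2W),m/k\}=O(\sqrt{m\log 2W})$.

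Our second result rules out constant and polylogarithmic ratios.

▶ **Theorem 4.** *Minimum flow decomposition in DAGs is NP-hard to approximate within any constant. For every $\epsilon\in(0,1)$, it has no polynomial time $2^{\log^{1-\epsilon}m}$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. This holds for integer flows of value $\mathrm{poly}(m)$, with either real or integer coefficients. Both hardness factors also hold for minimum Birkhoff–von Neumann decomposition.*

The algorithm extends to $\ell_1$ regression under bounded multiplicative noise, over any standard dictionary.

▶ **Theorem 5.** *Let $x^*$ be a non-negative combination of $k$ atoms of a standard dictionary, and suppose $x^*/2\le b\le 2x^*$. Given $b$, $k$ and $\delta\in(0,1)$, we can find in expected polynomial time a non-negative combination $y$ of $O(k^4\log(2m)\log(2m/\delta))$ atoms with*
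$$\|y-b\|_1\le\|x^*-b\|_1+\delta\|b\|_1 .$$
*For a unimodular dictionary, the algorithm is deterministic and uses $O(k^2\log(2m/\delta))$ atoms.*

Finally, we address the question of [3] for arbitrary dictionaries.

▶ **Theorem 6.** *Fix an integer $L\ge1$. Given a 0/1 matrix $A$, the all-ones vector $b$ and an integer $k$, it is NP-hard to distinguish between the following two cases:*

- *$b$ is the sum of $k$ columns of $A$;*
- *every $Lk$-sparse real vector $x$ has $\|Ax-b\|_1\ge\|b\|_1/(28\sqrt L)$.*

Thus error $\delta\|b\|_1$ costs $\Omega(k/\delta^2)$ columns unless P = NP. For noiseless targets, a short sampling argument matches this bound (Section 4.3).

### 1.2 Interpreting the bounds and comparisons to prior work

To our knowledge, Theorem 3 is the first polynomial time algorithm for either decomposition problem that outputs $\mathrm{poly}(k)$ atoms. It also gives the first ratio $m^{1-\Omega(1)}$ for flows in general DAGs. We know of no earlier super-constant hardness for either problem.

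Theorem 4 explains why the logarithmic ratios in [6] and [16] require a restricted or relaxed problem. In particular, flows with polynomially bounded values admit an $O(\log m)$-approximation if negative coefficients are allowed [6]. Requiring non-negative coefficients makes the problem much harder.

Our results have three limitations.

First, a gap remains between the upper and lower bounds for Problem 2.

Second, Theorem 6 concerns constant $\delta$ and growing $k$. It does not rule out $\mathrm{poly}(k)\log(1/\delta)$ columns for arbitrary dictionaries.

Third, Theorem 5 restricts the noise, whereas [3] does not. Without some restriction, standard dictionaries would be no easier than arbitrary 0/1 dictionaries. Indeed, any 0/1 matrix becomes a standard dictionary when an identity block is appended to it. If the original rows are repeated many times, erasing the new coordinates of the target is noise of negligible $\ell_1$ mass.

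## 2 Sparse recovery at a geometric rate

In this section we prove Theorems 3(a) and 5.

A greedy algorithm subtracts heavy atoms from $b$ and continues with the remainder. The trouble is that the remainder may no longer be a combination of few atoms. We therefore approximate $b$ itself at every scale $\sigma$, leaving a margin of $\sigma$ in each coordinate that we use. If consecutive scales differ by a factor of about $k$, the margins force these approximations to be nested. Their differences then split into few atoms.

Rounding at a single scale is familiar from work on splittable flows [2, 13]. The margin is related to the truncation in [3], which caps each atom by a multiple of the target.

**Algorithm 1** Peel (integer $b$, unimodular dictionary)

1. Let $\beta=2k+1$, let $J\ge0$ be the least integer with $\beta^{J+1}\ge w(b)$, and let $G_J=0$.
2. For $j=J-1,\dots,0$, with $\sigma_j=\beta^j$:
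   - Find $F_j\in K$ of maximum weight subject to $F_j\le(b-2\sigma_j)_+$.
   - Find an integer $g\in K$ of weight $\lfloor w(F_j)/\sigma_j\rfloor$ with $g\le\lceil F_j/\sigma_j\rceil$. Set $G_j=\sigma_jg$.
   - Write $(G_j-G_{j+1})/\sigma_j$ as a sum of atoms, and output each with coefficient $\sigma_j$.
3. Write $b-G_0$ as a sum of atoms, and output each with coefficient 1.

The analysis rests on the following lemma.

▶ **Lemma 7** (Nesting). *Fix a standard dictionary, an integer $\beta\ge2$, and scales $\sigma_j=\beta^j\sigma_0>0$. Let $x\in K$ satisfy $w(x)\le\beta\sigma_J$. Suppose we are given $F_0,\dots,F_{J-1}\in K$ with*
$$F_j\le(x-2\sigma_j)_+\qquad\text{and}\qquad w(F_j)\ge w(x)-(\beta-1)\sigma_j. \tag{1}$$
*Then we can find $G_0\in K$ such that $x-G_0\in K$ and $w(x-G_0)\le\beta\sigma_0$, together with a decomposition of $G_0$ into $O(\beta^4J\log 2m)$ atoms. The expected time is polynomial in $\beta$ and the input size.*

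*For a unimodular dictionary, the algorithm is deterministic and uses at most $\beta^2J$ atoms, whose coefficients are integer multiples of $\sigma_0$.*

We also need three basic properties of standard dictionaries.

▶ **Lemma 8.**

1. *If $x,y\in K$ and $y\le x$, then $x-y\in K$, and every entry of $x-y$ is at most $w(x)-w(y)$.*
2. *An integer vector $x\in K$ has integer weight and is a sum of $w(x)$ atoms. Each of them can be found by linear programming.*
3. *If the dictionary is unimodular and $x\in K$, we can find in polynomial time an integer $g\in K$ with $g\le\lceil x\rceil$ and $w(g)=\lfloor w(x)\rfloor$.*

We derive the two theorems first, and prove the lemmas in Section 2.1. Throughout, we may assume $k\le m$.

**Proof of Theorem 3(a).** Write $b=\sum_{i\le k}\alpha_iv_i$, with atoms $v_i$ and $\alpha_i\ge0$. For each $j$, consider
$$F=\sum_i(\alpha_i-2\sigma_j)_+\,v_i .$$
If $F_e>0$, then some atom with a 1 in coordinate $e$ had its coefficient lowered by exactly $2\sigma_j$. Hence $F\le(b-2\sigma_j)_+$. Also $w(F)\ge w(b)-2k\sigma_j$. So the maximizers $F_j$ in Algorithm 1 satisfy (1), with $x=b$ and $\beta=2k+1$.

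Lemma 7 with $\sigma_0=1$ gives an integer vector $G_0$ that uses at most $\beta^2J\le\beta^2\log_\beta W$ atoms. The remainder $b-G_0$ is an integer vector in $K$ of weight at most $\beta$. By Lemma 8(2), it is a sum of at most $\beta$ atoms. ◀

**Proof of Theorem 5.** Assume $b\ne0$. Let $\beta=8k+1$ and $\sigma_0=\delta\|b\|_1/(\beta m)$. Let $J$ be the least integer with $\sigma_J\ge2\|b\|_1$, so that $J=O(\log(2m/\delta))$. Put $E_j=\{e:b_e\ge4\sigma_j\}$.

We solve a linear program in the variables $x,F_0,\dots,F_{J-1}\in K$. It minimizes $\|x-b\|_1$ subject to $w(x)\le\sigma_J$ and, for every $j<J$,
$$F_j=0\ \text{ outside }E_j,\qquad x-F_j\ge2\sigma_j\ \text{ on }E_j,\qquad w(x)-w(F_j)\le8k\sigma_j .$$

We claim that $x=x^*=\sum_i\alpha_iv_i$ and $F_j=\sum_i(\alpha_i-8\sigma_j)_+v_i$ form a feasible solution.

- Atoms are non-zero 0/1 vectors, so $w(x^*)\le\|x^*\|_1\le2\|b\|_1\le\sigma_J$.
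- If $(F_j)_e>0$, then $x^*_e>8\sigma_j$, and so $e\in E_j$.
- If $e\in E_j$, then $x_e^*\ge2\sigma_j$. Hence $(x^*-F_j)_e=\sum_{i:(v_i)_e=1}\min\{\alpha_i,8\sigma_j\}\ge\min\{x^*_e,8\sigma_j\}\ge2\sigma_j$.
- Each of the $k$ coefficients drops by at most $8\sigma_j$, which gives the weight constraint.

An optimal solution therefore has $\|x-b\|_1\le\|x^*-b\|_1$, and it satisfies (1). Let $y=G_0$ be given by Lemma 7. By Lemma 8(1), every entry of $x-y$ lies in $[0,\beta\sigma_0]$. Thus $\|x-y\|_1\le\delta\|b\|_1$. ◀

### 2.1 Analyzing the nesting

**Proof of Lemma 8.** (1) Let $t=w(x)-w(y)$. If $t>0$, then $(x-y)/t\in P\subseteq[0,1]^m$, which gives both claims. If $t\le0$, take any $p\in P$. The vector $z=(x-y)+|t|p$ is non-negative and satisfies $Nz=0$. Since $P$ is bounded, $z=0$. Since $p\ne0$, this forces $x=y$ and $t=0$.

(2) If $x\ne0$, the face of $P$ that vanishes outside the support of $x$ is non-empty. A vertex $v$ of this face satisfies $v\le x$, because $v$ is 0/1 and $x$ is integral. By (1), $x-v$ is an integer vector in $K$ of weight $w(x)-1$. We repeat until we reach $0$.

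(3) The polytope $\{g:0\le g\le\lceil x\rceil,\ Ng=\lfloor w(x)\rfloor c\}$ contains a scaled-down copy of $x$, so it is non-empty. Its vertices are integral because $N$ is totally unimodular [21]. ◀

**Proof of Lemma 7.** We construct $G_J=0,G_{J-1},\dots,G_0\in K$ satisfying
$$G_j\le(x-\sigma_j)_+\qquad\text{and}\qquad w(G_j)\ge w(x)-\beta\sigma_j. \tag{2}$$
This holds for $j=J$ by assumption. For $j=0$, together with Lemma 8(1), it gives the required bound on $x-G_0$.

Suppose that $G_{j+1}$ satisfies (2). Let $Z\in K$ be any vector with $Z\le x$ and $w(Z)\ge w(x)-\beta\sigma_j$. By Lemma 8(1), every entry of $x-Z$ is at most $\beta\sigma_j=\sigma_{j+1}$. Therefore
$$Z\ge(x-\sigma_{j+1})_+\ge G_{j+1}.$$
Applying Lemma 8(1) again gives
$$Z-G_{j+1}\in K\qquad\text{and}\qquad w(Z-G_{j+1})\le w(x)-w(G_{j+1})\le\beta^2\sigma_j. \tag{3}$$

*Unimodular dictionaries.* Apply Lemma 8(3) to $F_j/\sigma_j$, and let $G_j=\sigma_jg$. Then $G_j$ vanishes wherever $F_j$ does, and exceeds $F_j$ by less than $\sigma_j$ elsewhere. Its weight is at least $w(F_j)-\sigma_j$. So (1) implies (2).

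Now apply (3) with $Z=G_j$. The vector $(G_j-G_{j+1})/\sigma_j$ is integral, lies in $K$, and has weight at most $\beta^2$. By Lemma 8(2), it is a sum of at most $\beta^2$ atoms.

*Other standard dictionaries.* Apply (3) with $Z=F_j$, and let $z=F_j-G_{j+1}$. If $z=0$, take $G_j=F_j$. Otherwise, write $z/w(z)$ as a convex combination of atoms. Draw $T=\lceil\beta^4\ln2m\rceil$ atoms independently from this distribution, and let $z'$ be their sum multiplied by $w(z)/T$.

Since $w(z)\le\beta^2\sigma_j$, Hoeffding's inequality shows that $z'\le z+\sigma_j$ with probability at least $1-m\exp(-2T/\beta^4)\ge3/4$. We resample until this holds, and set $G_j=G_{j+1}+z'$.

Then $G_j\le F_j+\sigma_j$ and $w(G_j)=w(F_j)$. Both $G_{j+1}$ and $z'$ vanish wherever $F_j$ does. So (1) again implies (2). ◀

## 3 Removing the dependence on the weight

We now prove Theorem 3(b). By Carathéodory's theorem, we may assume that $b$ lies in the cone $C$ generated by at most $k$ linearly independent atoms. Let $V$ be the 0/1 matrix with these atoms as columns, and let $U$ be its column span. The algorithm knows none of $C$, $V$ and $U$. Put $\Delta=k!$, which bounds the absolute value of every minor of $V$.

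### Outline of the approach

We write $b$ as a non-negative combination of at most $k$ integer vectors that lie in $C$ and have $\mathrm{poly}(k)$ bits per entry. Theorem 3(a) then applies to each of them.

The construction follows the decomposition of Frank and Tardos [11]. Applied directly, their method gives $\mathrm{poly}(m)$ bits. The next lemma lets us work in dimension $k$ even though $U$ is unknown.

▶ **Lemma 9.** *Given $z\in U$ with $\|z\|_\infty=1$, we can find in polynomial time an integer vector $r\in U$ and an integer $1\le q\le2^{O(k^3\log2k)}$ with $\|qz-r\|_\infty\le1/(2\Delta)$.*

**Proof of Theorem 3(b).** Set $z_1=b$. While $z_i\ne0$, apply Lemma 9 to $z_i/\|z_i\|_\infty$ to obtain $r_i$ and $q_i$, and set
$$\lambda_i=\|z_i\|_\infty/q_i,\qquad z_{i+1}=z_i-\lambda_ir_i .$$
Then $z_{i+1}\in U$ and
$$\|z_{i+1}\|_\infty\le\lambda_i/(2\Delta). \tag{4}$$

The rounding error in Lemma 9 is less than 1, so integer entries of $qz$ are reproduced exactly in $r$. Hence $\|r_i\|_\infty=q_i$. Also, $z_{i+1}$ vanishes wherever $z_i$ does, and wherever $|z_i|$ is largest. The non-zero $z_i$ are therefore linearly independent. The process stops after $t\le k$ steps, with $b=\sum_{i\le t}\lambda_ir_i$.

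Define
$$\mu_1=1,\qquad\mu_{i+1}=\frac{\mu_i}{2\Delta q_{i+1}},\qquad y_l=\sum_{i\le l}\mu_ir_i .$$
By (4), $\lambda_{i+1}q_{i+1}\le\lambda_i/(2\Delta)$. So the ratios $\rho_i=\lambda_i/\mu_i$ are non-increasing. Setting $\rho_{t+1}=0$, we obtain the non-negative combination
$$b=\sum_{l\le t}(\rho_l-\rho_{l+1})\,y_l .$$

We claim that every $y_l$ lies in $C$. Fix a column of $V$. By Cramer's rule, its coefficient in the expansion of $z\in U$ is a fixed positive multiple of $\varphi(z)$. Here $\varphi$ is a linear form with integer coefficients whose absolute values sum to at most $\Delta$.

If $\varphi$ vanishes on all the $r_i$, then $\varphi(y_l)=0$ for all $l$. Otherwise, let $i$ be the first index with $\varphi(r_i)\ne0$. Then
$$0\le\varphi(b)=\lambda_i\varphi(r_i)+\varphi(z_{i+1}).$$
By (4), $|\varphi(z_{i+1})|\le\lambda_i/2$, so the integer $\varphi(r_i)$ is at least 1. For $l<i$ we have $\varphi(y_l)=0$. For $l\ge i$,
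$$\varphi(y_l)\ge\mu_i-\Delta\sum_{h=i+1}^{l}\mu_hq_h=\mu_i-\frac12\sum_{h=i}^{l-1}\mu_h\ge0,$$
because $\mu_{h+1}\le\mu_h/2$. This proves the claim.

Each $y_l/\mu_l$ is thus an integer vector in $C$, with entries at most $2^{O(k^4\log2k)}$. Its weight is at most $k$ times its largest entry. Theorem 3(a) decomposes it into $O(k^2\cdot k^4)$ atoms. Summing over $l\le k$ gives $O(k^7)$ atoms. ◀

### 3.1 Rounding inside an unknown subspace

We use the simultaneous approximation algorithm of Lenstra, Lenstra and Lovász [17]. Given at most $k$ rationals and a rational $\eta\in(0,1)$, it finds in polynomial time an integer $1\le p\le2^{k^2}\eta^{-k}$ whose product with each of them is within $\eta$ of an integer.

**Proof of Lemma 9.** Suppose that the rows of $V$ indexed by a set $B$ are independent, and that row $e$ lies in their span. Cramer's rule gives integers $1\le a_0\le\Delta$ and $|a_f|\le\Delta$, with $a_0$ depending only on $B$, such that
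$$a_0u_e=\sum_{f\in B}a_fu_f\qquad\text{for all }u\in U. \tag{5}$$

Let $\eta=1/(4k^2\Delta^{k+3})$. We maintain a set $B$ of coordinates whose rows are independent, starting with $B=\emptyset$. In each round we compute $p$ for the numbers $z_f$, $f\in B$, taking $p=1$ if $B$ is empty.

Call a coordinate $e$ *good* if $pz_e$ is within $k\Delta\eta$ of a fraction with denominator at most $\Delta$. Continued fractions let us test this and find the fraction [21]. By (5), every coordinate whose row is spanned by the rows in $B$ is good. So if some coordinate is not good, we can add it to $B$ and preserve independence.

After at most $k$ additions, all coordinates are good. Let $\tilde r$ be the resulting vector of fractions.

For the analysis, take a row basis $B^*$ of $V$. The relations (5) for $B^*$ characterize $U$. Substitute $\tilde r$ into one of them. Since $pz$ satisfies the relation exactly, the two sides differ by at most
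$$(k+1)\Delta\cdot k\Delta\eta<\Delta^{-(k+1)}.$$
This difference is a rational with denominator at most $\Delta^{k+1}$, so it is zero. Hence $\tilde r\in U$.

By (5), the least common denominator $h$ of $\tilde r$ divides $a_0$ times the product of the denominators on $B^*$. So $h\le\Delta^{k+1}$. We output $r=h\tilde r$ and $q=hp$. Then $\|qz-r\|_\infty\le k\Delta^{k+2}\eta\le1/(2\Delta)$, and $\log q=O(k^3\log2k)$. ◀

## 4 Hardness of approximation

Both lower bounds are reductions from Label Cover. An instance consists of a $d$-regular bipartite multigraph with $n$ vertices on each side, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and a map $\pi_e:\Sigma\to\Sigma$ for every edge $e=(u,v)$. An assignment of symbols to vertices satisfies $e$ if $\pi_e$ maps the symbol of the left vertex $u$ to the symbol of the right vertex $v$. We write $\mathrm{val}$ for the largest fraction of edges that can be satisfied, and $D=nd$ for the number of edges.

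The PCP theorem [1] and parallel repetition [20] give the following statement (see [9]). There is a constant $\gamma<1$ such that, for every $\tau$, a 3SAT formula of size $n_0$ can be mapped in time $n_0^{O(\tau)}$ to an instance with $|\Sigma|\le2^{O(\tau)}$. The instance has $\mathrm{val}=1$ if the formula is satisfiable, and $\mathrm{val}\le\gamma^\tau$ otherwise.

The usual instances are only biregular. We can clone the vertices on each side and join all clones of adjacent vertices. This equalizes the two sides and makes $d$ as large as we like. It preserves the value, as one sees by choosing a random clone of each vertex.

A *label* is a pair $(u,a)$ consisting of a vertex and a symbol. A *match* is an edge $e=(u,v)$ together with the labels $(u,a)$ and $(v,\pi_e(a))$, for some $a$. Suppose that a set of labels contains at most $\ell$ labels of each vertex. Choosing one of them at random for each vertex shows that
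$$\text{the set contains at most }\ \ell^2\cdot\mathrm{val}\cdot D\ \text{ matches.} \tag{6}$$

### Outline of the approach

We first prove hardness for a routing problem, in which paths need only respect capacities. Heavy paths choose labels. In doing so they displace a light flow, which has to be rerouted through matches. One light flow serves many copies of the construction, so its own paths contribute little to the count. We then fill the unused capacity with an even lighter flow, shared in the same way.

Routing through matches comes from the hardness proof for fixed-cost flow in [8]. Letting one flow displace another is in the spirit of Itai's two-commodity gadgets [14].

▶ **Lemma 10** (Routing). *Given an integer $g\ge1$ and an instance with $d\ge32g$, let $M=2D|\Sigma|$ and $Q=M+2DM$. We can build in polynomial time a DAG $H$ with integer capacities. The edges leaving $s$ have total capacity $Q$, as do the edges entering $t$. Moreover:*

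1. *If $\mathrm{val}=1$, then $M(2n+1)$ paths with integer weights carry $Q$ units within the capacities.*
2. *If $\mathrm{val}\le1/(32g^2)$, then no family of at most $Mgn$ weighted paths carries $Q-1$ or more units within the capacities.*

**Proof of Theorem 4.** Let $R=Mgn$, and assign to each edge of $H$ a flow equal to $R$ times its capacity. For each vertex $v\ne s,t$, let $\theta_v$ be its outflow minus its inflow. These numbers sum to zero. Let $I=\sum_v(\theta_v)_+$. In the construction of Section 4.1, $I$ is a positive multiple of $R$.

Take $I$ copies of $H$ that share $s$ and $t$. Add vertices $o_0,\dots,o_I$, and edges $s\to o_0$ and $o_I\to t$ with flow $I$. Balance each vertex $v$ of copy $i$ using $|\theta_v|$ parallel *filler* edges, each with flow 1. These go from $o_{i-1}$ to $v$ if $\theta_v>0$, and from $v$ to $o_i$ if $\theta_v<0$.

The result is an integer flow in a DAG. Its size is polynomial in that of the Label Cover instance, and its value is polynomial in its number $m$ of edges.

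Suppose that $\mathrm{val}=1$. In each copy, subtract the paths of Lemma 10(1), with their weights multiplied by $R$. What remains is a non-negative integer flow of value $I$, which splits into $I$ paths. In total we use at most $I(M(2n+1)+1)\le4IMn$ paths.

Now suppose that $\mathrm{val}\le1/(32g^2)$, and that some decomposition has at most $IR$ paths. Then some copy contains the first edge of at most $R$ paths, and these paths have total weight $RQ$. Those that use a filler edge have weight at most 1 each. The others stay inside the copy and carry at least $R(Q-1)$ units. After dividing by $R$, this contradicts Lemma 10(2). So more than $IMgn$ paths are needed.

The gap is $g/4$, and for large $\tau$ we may take $g=\lfloor\gamma^{-\tau/2}/6\rfloor$. Constant $\tau$ gives NP-hardness for every constant factor. For $\tau=\lceil(\log n_0)^{1/\epsilon}\rceil$, the reduction takes quasi-polynomial time and $\log m=O(\tau^{1+\epsilon})$. The gap $2^{\Omega(\tau)}$ then exceeds $2^{\log^{1-\epsilon}m}$ for large $n_0$.

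For the Birkhoff–von Neumann problem, subdivide every edge, scale the flow to have value 1, and merge $s$ and $t$ into one vertex. For $u\ne v$, let $X_{uv}$ be the flow from $u$ to $v$. Let $X_{vv}$ be 1 minus the flow through $v$, which is 0 at the merged vertex. Then $X$ is doubly stochastic.

A permutation supported on the positive entries of $X$ consists of one cycle through the merged vertex, together with fixed points. Such permutations correspond exactly to $s$–$t$ paths. So decompositions of $X$ correspond to decompositions of the flow with the same number of terms. ◀

### 4.1 The routing network

The network $H$ has *hubs* $h_0,\dots,h_M$, and edges $s\to h_0$ and $h_M\to t$ of capacity $M$. Between the hubs lie $M$ identical *stages*.

Stage $i$ has vertices $\mathrm{in}_u,\mathrm{out}_u$ for each Label Cover vertex $u$, vertices $p_\lambda,q_\lambda$ for each label $\lambda$, and two further vertices $r,r'$. Its edges are as follows, where a *unit* edge has capacity 1.

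- **Choice edges**, of capacity $d$. For each $u$, we have $s\to\mathrm{in}_u$ and $\mathrm{out}_u\to t$. For each label $\lambda$ of $u$, we have $\mathrm{in}_u\to p_\lambda\to q_\lambda\to\mathrm{out}_u$.
- **Hub edges.** For each label $\lambda$, we have $d$ unit edges $h_{i-1}\to p_\lambda$ and $d$ unit edges $q_\lambda\to h_i$.
- **Cross edges.** For each match, with left label $\lambda$ and right label $\lambda'$, we have a unit edge $p_\lambda\to q_{\lambda'}$.
- **Return edges.** We have edges of capacity $d$ from $p_\lambda$ to $r$ for right labels $\lambda$, and from $r'$ to $q_\lambda$ for left labels $\lambda$. There are also $D$ unit edges $r\to r'$.

The order $h_{i-1},\mathrm{in},p,r,r',q,\mathrm{out},h_i$ shows that $H$ is acyclic. There are $2n|\Sigma|$ labels, so $M$ hub edges enter each stage and $M$ leave it.

### 4.2 Analyzing the network

**Proof of Lemma 10.** (1) Fix a satisfying assignment, and call its labels *chosen*. In every stage, for each chosen label $\lambda=(u,a)$, send $d$ units along the *straight path*
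$$s\to\mathrm{in}_u\to p_\lambda\to q_\lambda\to\mathrm{out}_u\to t .$$

Next, send $M$ units through the hubs, so that each $p_\lambda$ receives $d$ of them. Within a stage, route them as follows.

- An unchosen label forwards its units along $p_\lambda\to q_\lambda$.
- A chosen left label sends one unit along each of its $d$ cross edges to chosen right labels.
- The chosen right labels send their $D$ units through $r$ and $r'$ to the chosen left labels.

Every $q_\lambda$ receives $d$ of these units and passes them to the next hub. This integer flow splits into $M$ paths. Altogether, $2nM+M$ paths carry $Q$ units.

(2) Suppose that at most $Mgn$ paths carry at least $Q-1$ units. Fix a stage $i$ whose edges $s\to\mathrm{in}_u$ are used by at most $gn$ paths.

Consider the cut whose source side consists of $s$, the earlier stages, and $h_0,\dots,h_{i-1}$. It has capacity exactly $Q$, and so does the cut obtained by adding stage $i$ to this side. Hence the edges entering stage $i$ have total unused capacity at most 1. The same holds for the edges leaving it.

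Let $y_\lambda$ be the weight of the straight path through $\lambda$ in this stage. Every other path that starts with an edge $s\to\mathrm{in}_u$ of this stage uses a unit edge, so it has weight at most 1. Thus
$$\sum_\lambda y_\lambda\ge2D-1-gn .$$

Call $u$ *crowded* if more than $4g$ of its labels have $y_\lambda>0$. At most $n/4$ vertices are crowded, and their straight paths carry at most $D/4$ units. Let $X$ and $Y$ be the sets of left and right labels that have $y_\lambda>0$ and belong to uncrowded vertices. Writing $y(X)=\sum_{\lambda\in X}y_\lambda$, we get
$$y(X)+y(Y)\ge\tfrac74D-1-gn. \tag{7}$$

For a left label $\lambda$, the vertex $p_\lambda$ receives at least $y_\lambda$ units in addition to its hub flow. At most $d$ units leave along $p_\lambda\to q_\lambda$, and the rest leave on cross edges. The incoming hub edges have total unused capacity at most 1. So the cross flow out of $X$ is at least $y(X)-1$. The same argument at the vertices $q_\lambda$ shows that the cross flow into $Y$ is at least $y(Y)-1$.

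We next bound the total cross flow $\Phi$. Consider all the vertices $\mathrm{in}_u,p_\lambda,q_\lambda,\mathrm{out}_u$ of this stage that belong to the left side. They receive at most $D$ units from $s$, at most $M/2$ from $h_{i-1}$, and at most $D$ from $r'$. They send at least $D+M/2-1$ units to $t$ and $h_i$, and $\Phi$ units on cross edges. Conservation of flow gives $\Phi\le D+1$.

By (7), the cross flow from $X$ to $Y$ is therefore at least
$$(y(X)-1)+(y(Y)-1)-(D+1)\ \ge\ \tfrac34D-gn-4\ >\ D/2,$$
where the last step uses $d\ge32g$. Cross edges have capacity 1, so $X\cup Y$ contains more than $D/2$ matches. By (6) with $\ell=4g$, we conclude that $\mathrm{val}>1/(32g^2)$. ◀

### 4.3 Arbitrary dictionaries

We use the set system of Lund and Yannakakis [18]. Related set systems were used for sparse regression in [10]. The dependence on $L$ comes from Khintchine's inequality, $\mathbb E|\langle\omega,z\rangle|\ge\|z\|_2/\sqrt3$ for a uniformly random sign vector $\omega$.

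**Proof of Theorem 6.** Choose a constant $\tau$ with $\gamma^\tau\le1/(256L^2)$, and let $k=2n$. The rows of $A$ are the pairs $(e,\omega)$, where $e$ is an edge and $\omega\in\{\pm1\}^\Sigma$. The columns are the labels.

In the row $(e,\omega)$ with $e=(u,v)$, column $(u,a)$ has entry $(1+\omega_{\pi_e(a)})/2$, and column $(v,a)$ has entry $(1-\omega_a)/2$. All other entries are zero. The $k$ columns of a satisfying assignment sum to $b$.

Now suppose that $\mathrm{val}\le1/(256L^2)$, and that $x$ has at most $2Ln$ non-zero entries. At most $n/4$ vertices have more than $8L$ labels in the support of $x$, and they touch at most $D/4$ edges. By (6), at most $D/4$ of the other edges have a match inside the support.

Consider one of the remaining edges $e=(u,v)$, of which there are at least $D/2$. Put
$$S=\sum_a\big(x_{(u,a)}+x_{(v,a)}\big),\qquad z_a=\sum_{a':\,\pi_e(a')=a}x_{(u,a')}-x_{(v,a)} .$$
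Then $(Ax-b)_{(e,\omega)}=S/2-1+\langle\omega,z\rangle/2$.

The edge has no match in the support, so $\|z\|_1\ge|S|$. The vector $z$ has at most $16L$ non-zero entries, so $\|z\|_2\ge|S|/(4\sqrt L)$. By the symmetry $\omega\mapsto-\omega$ and Khintchine's inequality, the mean absolute error on the rows of $e$ is at least
$$\max\left\{\Big|\frac S2-1\Big|,\ \frac{|S|}{8\sqrt{3L}}\right\}\ge\frac1{8\sqrt{3L}} .$$
Averaging over all edges gives $\|Ax-b\|_1\ge\|b\|_1/(16\sqrt{3L})\ge\|b\|_1/(28\sqrt L)$. ◀

▶ **Remark.** For noiseless targets, this bound is tight up to a constant. Let $A\geq 0$, and let $b\ne0$ be a non-negative combination of $k$ columns. For each non-zero column, let $\gamma_j$ be the largest number with $\gamma_jA_j\le b$. Every exact non-negative solution has $x_j\le\gamma_j$. So the linear program
$$\min\Big\{\sum_jy_j\ :\ y\ge0,\ \sum_jy_j\gamma_jA_j=b\Big\}$$
has value $\kappa\le k$.

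Now sample as in Maurey's lemma. The random vector that equals $\kappa\gamma_jA_j$ with probability $y_j/\kappa$ has mean $b$ and is at most $kb$. Its $i$th coordinate thus has variance at most $kb_i^2$. The average of $T$ independent copies has expected $\ell_1$ error at most $\sqrt{k/T}\,\|b\|_1$.

## 5 Conclusion

For paths, perfect bipartite matchings and other unimodular dictionaries, a $k$-sparse target can be decomposed exactly into $\mathrm{poly}(k)$ atoms in polynomial time. Under standard complexity assumptions, $k\cdot\mathrm{polylog}(m)$ atoms cannot be achieved.

The main open question is the right exponent of $k$. For polynomially bounded integer flows, we do not know whether $k^{2-\Omega(1)}\mathrm{polylog}(m)$ paths can be found efficiently. We also do not know whether the logarithmic dependence on $1/\delta$ in Theorem 5 survives arbitrary $\ell_1$ noise when the atoms are paths.
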